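\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{The price of ellipsoidal tubes for time-varying linearizations with rank-one uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much uncertainty must be given up when the prediction errors of a linearized model are enclosed in ellipsoids instead of arbitrary sets. The error model is linear and time-varying, with $n$ states and horizon $N$. Its uncertainty is a sum of independent rank-one terms, as results from componentwise Jacobian bounds and zonotopic disturbances. If the exact reachable set satisfies a centred ellipsoidal or slab constraint at time $N$, then a tube of time-varying ellipsoids satisfies it up to a factor $1+\eps$ once the uncertainty is divided by $C_n(\ln 20N)^{n-1}/\eps$. The constant $C_n$ is large but depends only on $n$. The exponent $n-1$ is optimal, even for models with one uncertain entry and an invariant simplex. With one further logarithm in the scaling, a semidefinite program over inputs, gains and tube shapes certifies, within a factor $(1+\eps)^2$, the best worst-case quadratic cost that time-varying affine state feedback achieves for the unscaled model. With rank-two terms the loss can be of order $\sqrt N$ already for $n=4$.
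\end{abstract}

\section{Introduction}
Tube Model Predictive Control (MPC) obtains safety guarantees by enclosing every predicted trajectory of an uncertain model in a sequence of sets. The shape of these sets governs both the online computation and the amount of uncertainty that the controller can accept.

The nonlinear MPC schemes of \cite{Can11,Bue25} linearize the model along a predicted trajectory, bound the resulting errors, and propagate them with ellipsoids. In \cite{Bue25} this choice is made because ellipsoids scale better than polytopes, and time-varying cross sections and online feedback gains are proposed for further study. The sequel \cite{Bue26} compares ellipsoids with boxes and simplices in simulations. Neither paper bounds what is lost by using ellipsoids.

The classical results on this loss concern time-invariant families of matrices. Polytopes can certify robustness when no ellipsoid can \cite{Bla95}. A fixed ellipsoid overestimates the growth per step by at most $\sqrt n$ \cite{And98}, which allows an exponential error over a horizon. For one uncertain gain, Megretski \cite{Meg99} asked whether the loss in admissible uncertainty is bounded, and a matrix version of his question is settled in \cite{Rum01}. The matrix cube theorem \cite{Ben02} compares two tests for an ellipsoid, but does not compare ellipsoids with exact reachable sets.

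This paper finds the order of the loss for time-varying linearizations in any fixed dimension. We assume that the uncertainty is a sum of independent rank-one terms. For a centred quadratic constraint at the end of the horizon, the worst-case factor by which the uncertainty must be reduced is
\[
\Theta\bigl((\log N)^{n-1}\bigr)
\]
(Theorems~\ref{thm:tube} and~\ref{thm:lower}). The upper bound needs no stability, invertibility or conditioning assumption, and it does not depend on the number of uncertain terms. For running costs we prove the bound $O((\log N)^n)$ and obtain a convex design of gains and cross sections with this guarantee (Theorem~\ref{thm:sdp}). The benchmark throughout is the exact behaviour of the uncertain linearization, so the error made in bounding the Jacobians is not counted.

The closest earlier work known to us is in complexity theory. Brody and Verbin \cite{Bro10} and Steinberger \cite{Ste13} showed that a branching program of bounded width can detect only an inverse polylogarithmic bias in a coin, and \cite{Cha18} bounds the higher-order sensitivities of such programs. Those results concern products of stochastic matrices. We borrow from them the induction that lowers the width at bottlenecks, and the nested construction in our lower bound. The new step is a volume inequality for caps of a tube, which allows the induction to run in arbitrary convex sets and at all orders with one logarithm per dimension.

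\textit{Notation:} The Euclidean norm is $\|x\|$, the unit vectors are $\hat e_i$, and $\|x\|_V^2=x^\top Vx$. For $V\succ0$, $\E(V,\beta^2)=\{e:\|e\|_V\le\beta\}$. A convex body is a compact convex set with interior. The support function of $\T$ is $h_\T$, and its width is $w(f,\T)=h_{\T-\T}(f)$. The norm with unit ball $\D$ is $\|\cdot\|_\D$. Absolute values of matrices are elementwise.

\section{Problem statement}
We consider prediction errors $e_k\in\R^n$ governed by
\begin{equation}\label{eq:sys}
e_{k+1}=\Phi_ke_k+\alpha\sum_{j\in J_k}\delta_j\,b_j\,y_j(e_k),\qquad y_j(e)=c_j^\top e+d_j,\qquad k=0,\dots,N-1 .
\end{equation}
The index sets $J_k$ are finite and disjoint, and their elements are called \emph{channels}. The scalars $\delta_j$ range independently over $[-1,1]$. The \emph{scale} $\alpha$ equals $1$ for the given model.

This form arises when $\Phi_k$ is the midpoint of componentwise Jacobian bounds. An interval of radius $r$ for entry $(i,l)$ gives $b_j=r\hat e_i$ and $y_j(e)=\hat e_l^\top(z_k+e)$, where $z_k$ is the nominal perturbation of the state. A generator of a zonotope bounding the disturbance or the parameter error gives a channel with $c_j=0$.

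\begin{definition}
Nonempty compact convex sets $\T_0,\dots,\T_N$ form a \emph{tube at scale $\alpha$} if $e_k\in\T_k$ implies $e_{k+1}\in\T_{k+1}$ in \eqref{eq:sys} for all admissible $\delta_j$.
\end{definition}

Each step is affine for fixed $\delta_j$, so the convex hulls of the exact reachable sets form a tube. We say that the model \emph{meets the specification} given by $E\in\R^{n\times n}$ and matrices $L_0,\dots,L_N$ if, at scale $1$,
\begin{equation}\label{eq:spec}
\sum_{k=0}^N\|L_ke_k\|^2\le1\quad\text{for all trajectories with } e_0=E\xi,\ \|\xi\|\le1 .
\end{equation}
These matrices may be singular. The specification is \emph{terminal} if $L_k=0$ for $k<N$.

\begin{definition}
For $\eps\in(0,1]$, the \emph{price} $P_\eps(n,N)$ is the infimum of the numbers $P$ with the following property. Every model that meets a terminal specification has a tube of ellipsoids at scale $1/P$ whose first set contains all the initial states in \eqref{eq:spec} and whose last set lies in $\{e:\|L_Ne\|\le1+\eps\}$.
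\end{definition}

We will bound the price through the following quantity. Write $\Phi_{l,k}=\Phi_{l-1}\cdots\Phi_k$. For $j\in J_k$ and $i\in J_l$, put $g_{ij}=c_i^\top\Phi_{l,k+1}b_j$ if $l>k$, and $g_{ij}=0$ otherwise.

\begin{definition}
A \emph{path} is a sequence $p=(j_1,\dots,j_r)$ with $|p|=r\ge1$, $j_i\in J_{k_i}$ and $k_1<\dots<k_r$. For an initial state $x$ and a final functional $f$, its weight and the \emph{path sum} are
\begin{align*}
W_p(f,x)&=|f^\top\Phi_{N,k_r+1}b_{j_r}|\;|g_{j_rj_{r-1}}|\cdots|g_{j_2j_1}|\;|y_{j_1}(\Phi_{k_1,0}x)|,\\
\Sigma_\alpha(f,x)&=\sum_p\alpha^{|p|}W_p(f,x).
\end{align*}
\end{definition}

Thus $\Sigma_\alpha$ is the sum of the absolute values of the nonconstant coefficients of $f^\top e_N$, viewed as a polynomial in the $\delta_j$.

\section{Uncertainty bounds from tube volumes}
We use three standard facts from convex geometry (see \cite{Sch14} for the last two).
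\begin{itemize}
\item[(F1)] For any norm on $\R^n$ there are functionals $\phi_1,\dots,\phi_n$ of dual norm $1$ such that the norm of every $b$ is at most $\sum_i|\phi_i(b)|$ (Auerbach's lemma).
\item[(F2)] If $\T\subseteq\T'$ are convex bodies and $\nu$ is the outer unit normal of $\T$, then monotonicity of mixed volumes gives
\[
\int_{\partial\T}\bigl(h_{\T'}(\nu)-h_\T(\nu)\bigr)\,dS\le n(\vol\T'-\vol\T).
\]
\item[(F3)] $2^n\vol\T\le\vol(\T-\T)\le4^n\vol\T$ (the Brunn--Minkowski and Rogers--Shephard inequalities).
\end{itemize}

In this section $n\ge2$. For a step with matrix $\Phi$ and convex bodies with $\Phi\T\subseteq\T'$, define the volume growth
\[
\lambda(\T,\T')=\ln\bigl(\vol\T'/\vol(\Phi\T)\bigr)\in[0,\infty].
\]
The first lemma shows that a step can be strongly uncertain, as measured on a cap of the tube, only if the cap or the tube gains volume.

\begin{lemma}\label{lem:step}
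Suppose that one step of \eqref{eq:sys} at scale $1$ maps a convex body $\T$ into a convex body $\T'$. Suppose also that the caps
\[
\C=\{z\in\T:f^\top\Phi z\ge t\},\qquad \C'=\{z\in\T':f^\top z\ge t\}
\]
have interior. Let $\bar y_j=\max_\C|y_j|$ and $\bar b_j=\|b_j\|_{\C'-\C'}$. Then
\begin{equation}\label{eq:step}
\sum_j\bar b_j\bar y_j\le16n^2\min\{1,\ \lambda(\T,\T')+\lambda(\C,\C')\}.
\end{equation}
\end{lemma}

\begin{proof}
Discard channels with $b_j=0$, and change the signs of the other $b_j$ so that $f^\top b_j\ge0$. Then
\begin{equation}\label{eq:oneside}
\Phi z+\sum_jt_j|y_j(z)|\,b_j\in\C'\qquad\text{for all } z\in\C,\ t_j\in[0,1].
\end{equation}
Let $m_j$ be the mean of $|y_j|$ over $\C$, let $|y_j|$ be maximal at $z^*\in\C$, and put $s=1/(n+1)$. We have $s\,y_j(z^*)=y_j((1-s)z+sz^*)-(1-s)y_j(z)$. The map $z\mapsto(1-s)z+sz^*$ sends $\C$ into itself and has Jacobian $(1-s)^n>1/3$. Averaging over $z$ gives $s\bar y_j\le4m_j$, so
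\begin{equation}\label{eq:mean}
\bar y_j\le8n\,m_j .
\end{equation}

Taking differences in \eqref{eq:oneside} shows that $\sum_j\pm|y_j(z)|b_j\in\C'-\C'$ for every choice of signs. By (F1), $\sum_j\bar b_j|y_j(z)|\le n$ for all $z\in\C$. Averaging and using \eqref{eq:mean} gives $\sum_j\bar b_j\bar y_j\le8n^2$.

It remains to treat the case $\lambda(\T,\T')+\lambda(\C,\C')\le1$. Then $\Phi$ is invertible, and we choose coordinates on its domain so that $\Phi=I$. At a point $z\in\partial\T$ with normal $\nu$, the tube property gives $h_{\T'}(\nu)-h_\T(\nu)\ge\sum_j|\nu^\top b_j||y_j(z)|$. The divergence theorem gives $\int_{\partial\T}(\nu^\top b_j)y_j\,dS=c_j^\top b_j\vol\T$. By (F2), and since $\exp(\lambda)-1\le2\lambda$ on $[0,1]$,
\begin{equation}\label{eq:trace}
\sum_j|c_j^\top b_j|\le2n\,\lambda(\T,\T').
\end{equation}
In the same way, \eqref{eq:oneside} and (F2) give
\begin{equation}\label{eq:flux}
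\sum_j\int_{\partial\C}(\nu^\top b_j)_+|y_j|\,dS\le2n\,\lambda(\C,\C')\vol\C .
\end{equation}

Now divide $\C$ into chords parallel to $b_j$. Each point is $z=z^+-sb_j$, where $z^+\in\partial\C$ is the forward end of its chord, and the volume element is $(\nu^\top b_j)_+\,ds\,dS(z^+)$. Since $\C\subseteq\C'$, we have $0\le s\le1/\bar b_j$, and so $|y_j(z)|\le|y_j(z^+)|+|c_j^\top b_j|/\bar b_j$. Integration yields
\[
\bar b_jm_j\vol\C\le\int_{\partial\C}(\nu^\top b_j)_+|y_j|\,dS+|c_j^\top b_j|\vol\C .
\]
Summing over $j$ and applying \eqref{eq:mean}--\eqref{eq:flux} proves \eqref{eq:step}.
\end{proof}

Given a tube of convex bodies, let $\lambda_k=\lambda(\T_k,\T_{k+1})$. For $\eta\in(0,1)$ put
\begin{equation}\label{eq:par}
\Lambda=n\ln(2/\eta),\qquad \alpha_1=1/(1280\,n^2\Lambda).
\end{equation}
A \emph{block} is a set of consecutive steps such that the sum of $\lambda_k$ over all but the last of them is at most $\Lambda$. The next lemma bounds path weights by the distance from the nominal trajectory to the boundary of the tube. This is what allows several steps to be merged with almost no enlargement of the tube.

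\begin{lemma}\label{lem:run}
Let $\T_0,\dots,\T_N$ be a tube of convex bodies at scale $1$ whose horizon is divided into $r$ blocks. Let $\mathcal P$ be the set of paths that meet every block. Then for all $f$ and all $x\in\T_0$,
\begin{equation}\label{eq:run}
8^r\sum_{p\in\mathcal P}\alpha_1^{|p|}W_p(f,x)\le\Delta:=h_{\T_N}(f)-f^\top\Phi_{N,0}x+\eta\,w(f,\T_N).
\end{equation}
\end{lemma}

\begin{proof}
Let $x_k=\Phi_{k,0}x$ and
\[
\C_k=\{z\in\T_k:f^\top\Phi_{N,k}z\ge f^\top x_N-\eta\,w(f,\T_N)\}.
\]
Then $x_k\in\C_k$, $\Phi_k\C_k\subseteq\C_{k+1}$ and $w(f,\C_N)\le\Delta$. Because $\Phi_{N,k}\T_k\subseteq\T_N$, we also have $\C_k\supseteq x_k+\eta(\T_k-x_k)$. Hence $\eta^n\vol\T_k\le\vol\C_k\le\vol\T_k$.

By telescoping, the sum of $\lambda(\C_k,\C_{k+1})$ over all but the last step of a block is therefore at most $\Lambda+n\ln(1/\eta)\le2\Lambda$. Define $\bar b_j,\bar y_j$ for $j\in J_k$ from the caps $\C_k,\C_{k+1}$. By Lemma~\ref{lem:step}, the sum of $\bar b_j\bar y_j$ over the channels of a block is at most $16n^2(1+3\Lambda)\le64n^2\Lambda$.

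For $j\in J_k$, the vector $b_j$ is $\bar b_j$ times a difference of two points of $\C_{k+1}$, and the nominal images of these points stay in the caps. Consequently
\[
|g_{ij}|\le2\bar y_i\bar b_j,\qquad |f^\top\Phi_{N,k+1}b_j|\le\Delta\bar b_j,\qquad |y_j(x_k)|\le\bar y_j .
\]
Thus $W_p\le\frac\Delta2\prod_{j\in p}2\bar b_j\bar y_j$. A path in $\mathcal P$ selects a nonempty set of channels from each block, so
\[
\sum_{p\in\mathcal P}\alpha_1^{|p|}W_p\le\frac\Delta2\bigl(\exp(128\,\alpha_1n^2\Lambda)-1\bigr)^r=\frac\Delta2\bigl(\exp(0.1)-1\bigr)^r\le8^{-r}\Delta. \qedhere
\]
\end{proof}

\section{Uncertainty propagation over the horizon}
We now bound the whole path sum. Define
\begin{equation}\label{eq:kappa}
\kappa_n(N)=2\,(n!)^3\,\bigl(5120\ln(20N)\bigr)^{n-1}.
\end{equation}
For the induction we let the dimension of the state depend on time.

\begin{theorem}\label{thm:path}
Let $n\ge1$. Suppose that the state of \eqref{eq:sys} has dimension at most $n$ at times $1,\dots,N-1$, and let $\T_0,\dots,\T_N$ be a tube at scale $1$. Then
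\[
\Sigma_\alpha(f,x)\le w(f,\T_N)\qquad\text{for all } f,\ \ x\in\T_0,\ \ 0\le\alpha\le1/\kappa_n(N).
\]
\end{theorem}

\begin{proof}
\emph{Normalization.} Translate the states so that the nominal trajectory from $x$ is zero. Then $x=0$ and $0\in\T_k$ for all $k$. Replace the initial space by $\{0\}$, and compose the last step with $f$ so that the final space is $\R$. Regard every state space as a coordinate subspace of $\R^n$, extending $\Phi_k$ and $y_j$ by projection. These changes preserve the path sum and the width $w=w(f,\T_N)$.

Next add to $\T_k$ a ball of radius $\varrho M^k$, where $M\ge1$ bounds the Lipschitz constants of all steps. This gives a tube of convex bodies. Since we may let $\varrho\to0$ at the end, it suffices to treat such tubes. We use induction on $n$.

\emph{The case $n=1$.} Let $\ell_k$ be the length of the interval $\T_k$. For $j\in J_k$, let $m_j$ be the sum of the values of $|y_j|$ at its two ends. Then $\ell_{k+1}\ge|\Phi_k|\ell_k+\sum_j|b_j|m_j$, and also $|d_j|\le m_j$ and $|c_j|\ell_k\le m_j$. We have $\Sigma_\alpha(f,0)=|f|\rho_N$, where
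\[
\rho_0=0,\qquad \rho_{k+1}=|\Phi_k|\rho_k+\alpha\sum_{j\in J_k}|b_j|\bigl(|d_j|+|c_j|\rho_k\bigr).
\]
For $\alpha\le1/2$, induction on $k$ gives $\rho_k\le\ell_k$, as required.

\emph{Blocks.} Let $n\ge2$, $\eta=1/(10N)$ and $\alpha_2=1/\kappa_{n-1}(N)$, and define $\Lambda,\alpha_1$ by \eqref{eq:par}. Starting at time $0$, end a block as soon as its accumulated growth exceeds $\Lambda$. The last step is singular, so this divides the whole horizon into blocks, each with total growth greater than $\Lambda$.

Consider a block with nominal transition matrix $\Psi$, first and last sets $\T,\T'$, and difference bodies $\D=\T-\T$, $\D'=\T'-\T'$. There is a $z$ with $\|z\|_\D=1$ and $\|\Psi z\|_{\D'}\le\eta$. Otherwise $\Psi\D\supseteq\eta\D'$, and (F3) would bound the growth by $n\ln(2/\eta)=\Lambda$. Put $u=\Psi z$ and choose $v$ with $v^\top z=h_\D(v)=1$. Then
\begin{equation}\label{eq:split}
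\Psi=\tilde\Psi+uv^\top,\qquad \operatorname{rank}\tilde\Psi\le n-1,\qquad u\in\eta\D',\qquad w(v,\T)=1 .
\end{equation}

\emph{Random cuts.} Declare each block \emph{cut} with probability $1/2$, independently, and form a new system with at most $N$ steps as follows.
\begin{itemize}
\item A cut block becomes one step with matrix $\Psi$ and no channels.
\item A maximal run of $r$ uncut blocks, from time $k$ to time $l$, becomes one step with matrix $\Phi_{l,k}$. It has one channel for each path $p=(j_1,\dots,j_q)$ in the run that meets all $r$ blocks, namely
\[
b_p=8^r\alpha_1^{q}\,|g_{j_qj_{q-1}}|\cdots|g_{j_2j_1}|\,\Phi_{l,k_q+1}b_{j_q},\qquad y_p(e)=y_{j_1}(\Phi_{k_1,k}e).
\]
\end{itemize}
By Lemma~\ref{lem:run}, read as an inequality between support functions, a step of the second kind at scale $1$ maps $\T_k$ into $\T_l+\eta(\T_l-\T_l)$.

Let $p$ be a path of the original system. Suppose that it meets $r$ blocks, which form $c\le r$ maximal groups of consecutive blocks. With probability at least $2^{-r-2c}\ge8^{-r}$, these blocks are uncut and the blocks adjacent to the groups are cut. In that event $p$ determines a path of the new system, with $c\le|p|$ channels and weight $8^r\alpha_1^{|p|}W_p(f,0)$. Different $p$ determine different paths. Since $\alpha_2\le1$, the path sum $\Sigma^{\rm cut}$ of the new system satisfies
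\begin{equation}\label{eq:cut}
\Sigma_{\alpha_1\alpha_2}(f,0)\le\mathbb E\,\Sigma^{\rm cut}_{\alpha_2}(f,0).
\end{equation}

\emph{Reduction of dimension.} Fix the cuts. Define the \emph{reduced system} by replacing $\Psi$ with $\tilde\Psi$ in every cut block. Since $0\in\T$, we have $|v^\top e|\le1$ on $\T$. Hence every step of the reduced system, of either kind, maps its first set $\T$ into $\T'+\eta\D'$.

An affine map with this property sends $\T+\rho\D$ into $\T'+\rho'\D'$, where $1+2\rho'=(1+2\rho)(1+2\eta)$. Starting from $\rho=0$, we obtain a tube at scale $1$ for the reduced system. Its widths exceed the original ones by a factor of at most $(1+2\eta)^N<2$.

In any stretch of consecutive steps of the reduced system, merge each run with the cut block that follows it, if there is one. Path sums are unchanged, and every intermediate state now lies in the range of some $\tilde\Psi$. Intersect the tube with these ranges and apply the induction hypothesis. For a stretch from time $k$ to time $l$, this gives
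\begin{equation}\label{eq:ind}
\Sigma^{\rm red}_{\alpha_2}(h,z)\le2\,w(h,\T_l)\qquad\text{for all } h \text{ and all } z\in\T_k .
\end{equation}

\emph{Restoring the remainders.} Substitute \eqref{eq:split} for each cut block in each factor of the weights in $\Sigma^{\rm cut}_{\alpha_2}(f,0)$. Apply the triangle inequality, and group the terms according to the set of cut blocks at which $uv^\top$ is selected. A set of $s$ such blocks divides the horizon into $s+1$ stretches, and its contribution is at most a product of one factor for each stretch. Each stretch ends with a functional $h$, which is the next $v$, or $f$ for the last stretch.

The first factor is $\Sigma^{\rm red}_{\alpha_2}(h,0)\le2w(h,\T_l)$. Every later stretch starts from a vector $u=\eta(z-z')$ with $z,z'\in\T_k$. Its factor is the absolute nominal transfer from $u$ to $h$, plus the path sum from $u$ with the offsets $d_j$ deleted. The nominal transfer is at most $2\eta\,w(h,\T_l)$. The path sum is at most $\eta\,\Sigma^{\rm red}_{\alpha_2}(h,z)+\eta\,\Sigma^{\rm red}_{\alpha_2}(h,z')$. By \eqref{eq:ind}, the factor is at most $6\eta\,w(h,\T_l)$.

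The widths $w(h,\T_l)$ equal $1$ except for the last, which equals $w$. Therefore
\[
\Sigma^{\rm cut}_{\alpha_2}(f,0)\le2w\sum_s\binom Ns(6\eta)^s\le2\exp(0.6)\,w\le4w .
\]
With \eqref{eq:cut} and $\Sigma_{\alpha/4}\le\Sigma_\alpha/4$, this proves the claim for $\alpha\le\alpha_1\alpha_2/4$. Finally, $4/(\alpha_1\alpha_2)=5120\,n^3\ln(20N)\,\kappa_{n-1}(N)=\kappa_n(N)$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:path} also applies to a read-once branching program of width $n+1$ and length $N$. The distribution of its state lies in an $n$-dimensional simplex. Centre it at the distribution under unbiased inputs, and give each node of each layer its own channel. The translated simplices then form a tube. It follows that the Fourier coefficients of degree $r$ of the accepting function have absolute sum at most $\kappa_n(N)^r$. For fixed width, this lowers the exponent $(n+1)r$ of $\log N$ in \cite{Cha18} to $(n-1)r$, which for $r=1$ is the exponent in \cite{Ste13}.
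\end{remark}

\section{Ellipsoidal tube membership conditions}
We certify a tube at scale $\alpha$ by matrices $V_k\succ0$ and multipliers $\mu_j>0$ such that $V_N\succeq L_N^\top L_N$ and, for all $k<N$, all $e\in\R^n$ and all real $\omega_j$,
\begin{equation}\label{eq:cert}
\Bigl\|\Phi_ke+\sum_{j\in J_k}b_j\omega_j\Bigr\|_{V_{k+1}}^2+\|L_ke\|^2+\sum_{j\in J_k}\mu_j\bigl(2\alpha^2(c_j^\top e)^2-\omega_j^2\bigr)\le\|e\|_{V_k}^2 .
\end{equation}
In \eqref{eq:sys} we have $\omega_j=\alpha\delta_jy_j(e_k)$, so $\omega_j^2\le2\alpha^2((c_j^\top e_k)^2+d_j^2)$. Hence \eqref{eq:cert} implies
\begin{equation}\label{eq:diss}
\|e_{k+1}\|_{V_{k+1}}^2+\|L_ke_k\|^2\le\|e_k\|^2_{V_k}+\sigma_k^2,\qquad \sigma_k^2=2\alpha^2\sum_{j\in J_k}\mu_jd_j^2 .
\end{equation}
This is a time-varying form of the design inequality in \cite[Lemma 2]{Bue25}. It shows that the sets $\E(V_k,\beta_k^2)$ with $\beta_{k+1}^2=\beta_k^2+\sigma_k^2$ form a tube. Trajectories starting in this tube satisfy $\sum_k\|L_ke_k\|^2\le\beta_N^2$, and $\|L_Ne\|\le\beta_N$ holds throughout its last set.

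\begin{theorem}\label{thm:tube}
Suppose that \eqref{eq:sys} meets the specification \eqref{eq:spec}. Let $\kappa=\kappa_n(N)$ if the specification is terminal, and $\kappa=\kappa_{n+1}(N)$ otherwise. For $\eps\in(0,1]$ and
\[
\alpha=\frac{\eps}{26\,n\,\kappa},
\]
there is a certificate \eqref{eq:cert} with $E^\top V_0E\preceq(1+\frac32\eps)I$ and $\sum_k\sigma_k^2\le\frac12\eps$. In particular, with $\beta_0^2=1+\frac32\eps$ the ellipsoidal tube contains all initial states and has $\beta_N\le1+\eps$.
\end{theorem}

\begin{proof}
Treat the $\omega_j$ as free inputs, so that $e_{k+1}=\Phi_ke_k+\sum_{j\in J_k}b_j\omega_j$ and $e_0=E\xi$. For suitable $\hat c_i$, $\hat b_j$ and $\Psi$,
\[
c_i^\top e_k=\hat c_i^\top\xi+\sum_jg_{ij}\omega_j\quad(i\in J_k),\qquad o:=(L_ke_k)_{k=0}^N=\Psi\xi+\sum_j\hat b_j\omega_j .
\]
By \eqref{eq:spec}, $\|\Psi\|\le1$. Put $\alpha_0=1/\kappa$ and $H=(I-\alpha_0|G|)^{-1}$, where $G=(g_{ij})$ is nilpotent.

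For every unit vector $f=(f_0,\dots,f_N)$ and every $\|\xi\|\le1$,
\begin{equation}\label{eq:H}
\alpha_0\sum_{i,j}|f^\top\hat b_i|\,H_{ij}\,|\hat c_j^\top\xi+d_j|\le2 .
\end{equation}
For a terminal specification, this is Theorem~\ref{thm:path} applied to the convex hulls of the reachable sets and the functional $L_N^\top f_N$. In general, first append one state that accumulates $f_k^\top L_ke_k$. This leaves $G$ unchanged and makes $f^\top o$ a functional of the final state, with width at most $2$.

Sum \eqref{eq:H} over $\xi=\pm\hat e_1,\dots,\pm\hat e_n$. The corresponding sum of $|\hat c_j^\top\xi+d_j|$ is at least $\|\hat c_j\|+|d_j|$. We may therefore choose $\gamma_j>\|\hat c_j\|+|d_j|$ so that the positive vector $a=H\gamma$ satisfies $\alpha_0\sum_i|f^\top\hat b_i|a_i\le5n$ for all unit $f$. Equivalently, $\|\sum_i\pm\alpha_0a_i\hat b_i\|\le5n$ for all signs.

The dual form of Nesterov's theorem \cite{Nes98} states that every matrix $\Gamma\succeq0$ is dominated by a diagonal matrix of trace at most $\frac\pi2\max_{\delta_i=\pm1}\delta^\top\Gamma\delta$. Apply it to the Gram matrix of the vectors $\alpha_0a_i\hat b_i$. With $\hat\omega_j=\omega_j/(\alpha_0a_j)$, we obtain $\tau_j^0>0$ such that
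\[
\Bigl\|\sum_j\hat b_j\omega_j\Bigr\|^2\le\sum_j\tau^0_j\hat\omega_j^2,\qquad \sum_j\tau_j^0\le40n^2 .
\]

We next use the weights of the Schur test. Put $\Pi_{ij}=\alpha_0|g_{ij}|a_j/a_i$ and $r_i=\gamma_i/a_i$, so that $r_i+\sum_j\Pi_{ij}=1$. For $i\in J_k$ let $\hat y_i=c_i^\top e_k/a_i$. Convexity of the square gives
\[
\hat y_i^2\le r_i\|\xi\|^2+\sum_j\Pi_{ij}\hat\omega_j^2 .
\]
Let $\tau=(I-\Pi^\top)^{-1}\tau^0$. Then $\tau\ge\tau^0$, $\Pi^\top\tau\le\tau$ and $\tau^\top r=\sum_j\tau_j^0$. With $U=\sum_j\tau_j\hat\omega_j^2$, and since $(d_j/a_j)^2\le r_j$, it follows that
\begin{equation}\label{eq:three}
\Bigl\|\sum_j\hat b_j\omega_j\Bigr\|^2\le U,\qquad \sum_j\tau_j\hat y_j^2\le40n^2\|\xi\|^2+U,\qquad \sum_j\tau_j\frac{d_j^2}{a_j^2}\le40n^2 .
\end{equation}

Set $\mu_j=4\tau_j/(\eps\alpha_0^2a_j^2)$ and $t=\alpha/\alpha_0=\eps/(26n)$. Since $40n^2t^2\le\eps^2/16$, the last bound in \eqref{eq:three} gives $\sum_k\sigma_k^2\le\eps/2$. For a trajectory with $e_k=e$, define
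\[
F_k(e,\omega)=\sum_{l\ge k}\Bigl(\|L_le_l\|^2+\varrho\|e_l\|^2+\sum_{j\in J_l}\mu_j\bigl(2\alpha^2(c_j^\top e_l)^2-\omega_j^2\bigr)\Bigr),
\]
where $J_N=\emptyset$. For $\varrho=0$, \eqref{eq:three} gives
\begin{align*}
F_0(E\xi,\omega)&\le\Bigl(1+\frac\eps2\Bigr)\|\xi\|^2+\Bigl(1+\frac2\eps\Bigr)U+\frac4\eps\Bigl(2t^2\bigl(40n^2\|\xi\|^2+U\bigr)-U\Bigr)\\
&\le(1+\eps)\|\xi\|^2-U/(2\eps).
\end{align*}
Fix $\varrho>0$ so small that $F_0(E\xi,\omega)\le(1+\frac32\eps)\|\xi\|^2-U/(4\eps)$.

Setting $\xi$ and the inputs before time $k$ to zero shows that $F_k(0,\cdot)$ is negative definite. Hence $\max_\omega F_k(e,\omega)$ is a finite quadratic form, which we denote by $\|e\|_{V_k}^2$. The choice $\omega=0$ shows that $V_k\succeq L_k^\top L_k+\varrho I$. Dynamic programming gives \eqref{eq:cert}, and the bound on $F_0$ gives the bound on $E^\top V_0E$.
\end{proof}

\begin{remark}
Each tube is adapted to one specification. For constraints $|h^\top e_k|\le1$ at several times or in several directions, Theorem~\ref{thm:tube} gives one tube for each constraint, all valid at the scale $\eps/(26n\kappa_n(N))$. We do not claim that a single sequence of ellipsoids is tight for all of them.
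\end{remark}

\section{MPC subproblem with time-varying gains}
The certificate \eqref{eq:cert} can be optimized jointly with the control law. Consider the linearized model with known initial state $s_0$,
\[
s_{k+1}=A_ks_k+B_ku_k+\alpha\sum_{j\in J_k}\delta_jb_j\,[C_ks_k+D_ku_k+d^0_k]_j ,
\]
and the cost $\sum_{k=0}^N\|Q_ks_k+R_ku_k+q_k\|^2$, where $R_N=0$. We allow all control laws
\begin{equation}\label{eq:law}
u_k=v_k+K_k(s_k-z_k),\qquad z_{k+1}=A_kz_k+B_kv_k,\qquad z_0=s_0 .
\end{equation}
Let $\mathcal J^\star$ be the infimum over these laws of the exact worst-case cost at scale $1$.

The error $e_k=s_k-z_k$ obeys \eqref{eq:sys} with $e_0=0$ and $\Phi_k=A_k+B_kK_k$. The $c_j^\top$ are the rows of $C_k+D_kK_k$, and $d_j=[C_kz_k+D_kv_k+d_k^0]_j$. The cost equals $\|l+o\|^2$, where $l=(Q_kz_k+R_kv_k+q_k)_k$, $o=(L_ke_k)_k$ and $L_k=Q_k+R_kK_k$. Both $d_j$ and $l$ are affine in $v$.

Consider the following program in $v_k$, $Y_k$, $S_k\succ0$, $m_j>0$ and $\beta>0$:
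\begin{gather}
\inf\ \|l\|+\beta\qquad\text{subject to}\qquad 2\alpha^2\sum_j\frac{d_j^2}{m_j}\le\beta,\qquad Q_NS_NQ_N^\top\preceq\beta I,\nonumber\\
\begin{bmatrix}
S_k&\ast&\ast&\ast\\
A_kS_k+B_kY_k&S_{k+1}-\sum_{j\in J_k}m_jb_jb_j^\top&\ast&\ast\\
Q_kS_k+R_kY_k&0&\beta I&\ast\\
\sqrt2\,\alpha(C_kS_k+D_kY_k)&0&0&\diag(m_j)_{j\in J_k}
\end{bmatrix}\succeq0\qquad(k<N).\label{eq:sdp}
\end{gather}
This is a semidefinite program based on the standard change of variables in \cite{Boy94}. It has one matrix inequality of the displayed form per step, and it requires no enumeration of vertices.

\begin{theorem}\label{thm:sdp}
Every feasible point of \eqref{eq:sdp} defines a law \eqref{eq:law}, with $K_k=Y_kS_k^{-1}$, whose worst-case cost at scale $\alpha$ is at most $(\|l\|+\beta)^2$. If $\eps\in(0,1]$ and $\alpha\le\eps/(52\,n\,\kappa_{n+1}(N))$, then the value of \eqref{eq:sdp} is at most $(1+\eps)\sqrt{\mathcal J^\star}$.
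\end{theorem}

\begin{proof}
Put $V_k=S_k^{-1}$ and $\mu_j=1/m_j$. For $X,X'\succ0$, the inequalities $M^\top X'M\preceq X$ and $MX^{-1}M^\top\preceq X'^{-1}$ are equivalent. Apply this to the map $(e,\omega)\mapsto(\Phi_ke+\sum_jb_j\omega_j,\ L_ke,\ \sqrt2\alpha(c_j^\top e)_j)$ and take a Schur complement with respect to $S_k$. This shows that the matrix constraints of \eqref{eq:sdp} are equivalent to the certificate \eqref{eq:cert} for the weights $L_k/\sqrt\beta$. Summing \eqref{eq:diss} gives $\|o\|^2/\beta\le\sum_k\sigma_k^2\le\beta$, which proves the first claim.

Now take a law whose worst-case cost at scale $1$ is at most $\gamma^2$, with $\gamma>0$. Then $\|l\|\le\gamma$, and $\|o\|\le2\gamma$ for all trajectories. Apply Theorem~\ref{thm:tube} with $E=0$, weights $L_k/(2\gamma)$ and tolerance $1$. The certificate remains valid at the scale $\alpha$, which is at most $\eps/2$ times the scale in that theorem, and it then has $\sum_k\sigma_k^2\le\eps^2/8$. Multiplying all $V_k$ and $\mu_j$ by $4\gamma/\eps$ gives a feasible point with $\beta=\eps\gamma$. Let $\gamma^2$ decrease to $\mathcal J^\star$.
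\end{proof}

\section{Worst-case examples}
We now show that the exponent $n-1$ cannot be lowered. The argument uses the known fact that an ellipsoid cannot distinguish a real rank-one perturbation from a complex one \cite{Pac90}.

\begin{lemma}\label{lem:complex}
Let $V,V'\succ0$ and $\alpha>0$. If $\|(\Phi+\zeta bc^\top)e\|_{V'}\le\|e\|_V$ for all real $e$ and real $|\zeta|\le\alpha$, then the same holds for complex $e$ and complex $|\zeta|\le\alpha$, with Hermitian norms.
\end{lemma}

\begin{proof}
The case $c=0$ is immediate. Otherwise the S-lemma \cite{Boy94} gives $\tau\ge0$ such that
\[
\|\Phi e+b\omega\|_{V'}^2+\tau\bigl(\alpha^2|c^\top e|^2-|\omega|^2\bigr)\le\|e\|_V^2
\]
for all real $e,\omega$. Adding the inequalities for the real and imaginary parts extends this to complex $e,\omega$. Now put $\omega=\zeta c^\top e$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $N\ge64^n$. There is a model \eqref{eq:sys} with $d_j=0$, in which only the $(1,1)$ entry of the transition matrix is uncertain, with the following properties.
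\begin{itemize}
\item[(i)] The simplex $\{x:0\le x_1\le\dots\le x_n\le1\}$ is invariant at scale $1$.
\item[(ii)] If $\alpha>4(12n/\ln N)^{n-1}$, then every tube of ellipsoids at scale $\alpha$, with arbitrary shapes and centres, whose first set contains $\pm\hat e_n$ has a point with $|x_n|\ge2^{\sqrt N}$ in its last set.
\end{itemize}
Consequently, for all $\eps\in(0,1]$,
\begin{equation}\label{eq:main}
\frac14\Bigl(\frac{\ln N}{12n}\Bigr)^{n-1}\le P_\eps(n,N)\le\frac{52\,n\,(n!)^3}{\eps}\bigl(5120\ln(20N)\bigr)^{n-1}.
\end{equation}
\end{theorem}

\begin{proof}
We use three kinds of step, each leaving the other coordinates unchanged:
\begin{align*}
\mathsf{M}&:\ x_1\leftarrow\tfrac12(1+\zeta)x_1,\quad\text{with uncertain }|\zeta|\le\alpha,\\
\mathsf{C}_r&:\ x_r\leftarrow x_{r+1},\\
\mathsf{S}_r&:\ x_{r+1}\leftarrow x_{r+1}-x_r,\quad\text{then } x_1,\dots,x_r\leftarrow0 .
\end{align*}
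For $\alpha=1$ each of them preserves the simplex, which gives (i).

Let $m=\lfloor\log_2N/(6n)\rfloor\ge1$. Define sequences of steps recursively. The sequence $\mathsf W_1$ consists of $m$ steps $\mathsf M$. The sequence $\mathsf U_{r+1}$ is $\mathsf C_r$, then $\mathsf W_r$, then $\mathsf S_r$. The sequence $\mathsf W_{r+1}$ consists of $M_r$ repetitions of $\mathsf U_{r+1}$. If $\zeta$ is a complex constant, then $\mathsf W_r$ multiplies $x_r$ by a polynomial $\pi_r(\zeta)$ and $\mathsf U_{r+1}$ multiplies $x_{r+1}$ by $1-\pi_r(\zeta)$, where
\[
\pi_1=\bigl((1+\zeta)/2\bigr)^m,\qquad \pi_{r+1}=(1-\pi_r)^{M_r}.
\]

Write $p_r=\pi_r(0)$, and let $M_r$ be the least integer for which $p_{r+1}\le2^{-m}$. By induction, $2^{-m-1}\le p_r\le2^{-m}$ and $M_r\le1+m\ln2/p_r\le m2^{m+1}$. The numbers $\chi_r=|\pi_r'(0)|/p_r$ satisfy $\chi_1=m$ and
\[
\frac{\chi_{r+1}}{\chi_r}=\frac{M_rp_r}{1-p_r}\ge-M_r\ln(1-p_r)\ge m\ln2 .
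\]
Hence $\chi_{n-1}\ge(m\ln2)^{n-1}\ge(\ln N/(12n))^{n-1}$.

Since $m+2\le8^m$ and $M_r+1\le8^m$, the length of $\mathsf U_n$ is at most $8^{m(n-1)}\le8^{-m}\sqrt N$. The model repeats $\mathsf U_n$ as often as the horizon allows and is completed by identity steps. The number of repetitions is $M\ge\lfloor8^m\sqrt N\rfloor\ge2^{m+1}\sqrt N$.

Let $\alpha$ be as in (ii), so that $\chi_{n-1}>4/\alpha$. By Carath\'eodory's inequality, a function $\varphi$ that is holomorphic with positive real part on $|\zeta|<\alpha$ satisfies $|\varphi'(0)|\le2\operatorname{Re}\varphi(0)/\alpha$. The function $\pi_{n-1}+p_{n-1}$ violates this bound. So there is a complex $\zeta$ with $|\zeta|<\alpha$ and $\operatorname{Re}\pi_{n-1}(\zeta)\le-p_{n-1}$. For this $\zeta$, the complex trajectory from $\hat e_n$ ends with
\[
|x_n|\ge(1+2^{-m-1})^M\ge2^{\sqrt N}.
\]

Now take an ellipsoidal tube $\T_k$ as in (ii). The model is linear, so the centred ellipsoids $\frac12(\T_k-\T_k)=\E(V_k,1)$ also form a tube, and the first contains $\hat e_n$. By Lemma~\ref{lem:complex}, the complex trajectory has $V_k$-norm at most $1$ at each time. Therefore $\|\hat e_n\|_{V_N^{-1}}\ge2^{\sqrt N}$. This is the half-width of $\T_N$ in the last coordinate, which proves (ii).

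By (i) and linearity, the model meets the terminal specification $E=L_N=\hat e_n\hat e_n^\top$. So (ii) gives the lower bound in \eqref{eq:main}, and Theorem~\ref{thm:tube} gives the upper bound.
\end{proof}

\begin{remark}
The rank-one assumption cannot be dropped. Take the construction above with $n=2$, $m=9$ and $2^{10}$ repetitions of $\mathsf U_2$. Since $\chi_1=9$, every ellipsoidal tube at scale $1/2$ ends with half-width at least $(1+2^{-9})^{1024}>2$ in $x_2$.

Add two states, written as one complex number $\psi$, fix $T\ge16$, and replace each step $\mathsf M$ by the following steps. First set $(x_1,\psi)\leftarrow(x_1/2,x_1/2)$. Then apply $T$ times the rank-two uncertain step
\[
\psi\leftarrow\frac{1+\mathrm i\zeta/\sqrt T}{\sqrt{1+1/T}}\,\psi,\qquad \zeta\in[-\alpha,\alpha].
\]
Finally set $x_1\leftarrow x_1+\operatorname{Re}\psi$. The net effect is to multiply $x_1$ by $(1+\zeta')/2$ for a real $\zeta'$.

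At scale $1$ we have $|\zeta'|\le1$, so the specification is still met. At scale $4/\sqrt T$, the choices $\zeta=0$ and $\zeta=\sqrt T\tan(\pi/T)$ give $\zeta'>1/2$ and $\zeta'<-1/2$. By convexity, an ellipsoidal tube at this scale projects onto an ellipsoidal tube at scale $1/2$ for the two-state model. The horizon is $O(T)$, so the loss is at least a constant times $\sqrt N$ with four states.
\end{remark}

\section{Conclusion}
For time-varying linearizations with independent rank-one uncertainty, the price of certifying a terminal constraint with ellipsoids is of exact order $(\log N)^{n-1}$ in each fixed dimension $n$. It is therefore smaller than every power of the horizon. For $n\ge2$ it is nevertheless unbounded, even when a fixed simplex is invariant and the ellipsoids may change at every step. Gains and cross sections can be designed together by semidefinite programming, with a cost guarantee that needs one further logarithm.

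The constants in our upper bounds are far too large to serve as design rules, and their true dependence on $n$ is open. We also do not know whether the extra logarithm for running costs is necessary, or whether polytopes with a bounded number of vertices always achieve a price independent of the horizon.

\end{document}
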